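# Structure Learning of Dense Ising Networks from Fewer Samples than Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn individual edges of an Ising network on $m$ variables whose remaining structure is too dense to learn. We assume a bounded spectral norm, non-degenerate variables, and a Poincaré inequality in every external field. Degrees and $\ell_1$ norms are unrestricted. We show that a coupling can be estimated to accuracy $\alpha$, in polynomial time, from
$$\alpha^{-O(1)}\,\min\{s,\ m^{1-c/\log(1/\alpha)}\}\,\log m$$
samples, where $s\ge1$ bounds the number of disjoint paths between its endpoints. Hence $s$ links of constant strength between two dense groups are recovered from $O(s\log m)$ samples, and all strong edges are found from $o(m)$ samples without any sparsity. A lower bound of the same form shows that both terms are necessary. The upper bounds rest on a structural theorem: the inverse covariance matrix equals minus the interaction matrix, plus a matrix that is bounded on $\ell_p$ for some $p>2$.

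## 1 Introduction

The graph of a Markov network records which variables interact directly. In many applications only a few of these interactions are of interest, and they are surrounded by a great many weak ones. Liu, Suzuki, Sugiyama and Fukumizu (2016) formalized one such situation as the *partitioned Markov network* (PMN). The variables form two groups, each possibly dense, and the task is to find the few links between them. They sought a sample size governed by the number of links rather than by the density of the groups.

Most guarantees for Ising networks require sparse neighbourhoods. Node-wise methods need $O(\log m)$ samples when the degrees, or the $\ell_1$ norms of the rows of the interaction matrix, are bounded (Ravikumar et al., 2010; Vuffray et al., 2016; Klivans and Meka, 2017). Dense high-temperature networks can also be learned (Gaitonde and Mossel, 2024; Daskalakis et al., 2025), but those bounds grow at least linearly in $m$.

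Other methods avoid learning neighbourhoods. Liu et al. fit the *partitioned ratio* of the joint law to the product of the two marginals. They obtain a bound of order $s^2\log m$ when this ratio is bounded, is pairwise with $s$ terms, and satisfies an incoherence condition. Inverse optimal transport leaves both groups unmodelled, but its support recovery bound is exponential in the total weight of the links (Andrade et al., 2024). Anandkumar et al. (2012) search for a set of $s$ vertices that blocks the short paths between two variables. This takes time $O(m^{s+2})$ and is analysed for constant $s$.

What does one edge cost when the network around it cannot be learned? We answer this for rapidly mixing Ising networks.

- If at most $s$ disjoint paths join two variables, then $O(s\log m)$ samples determine their coupling to any fixed accuracy. The estimator solves four convex programs and is given neither a partition nor a separator.
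- With no assumption on the graph, all couplings can be estimated to accuracy $\alpha$ from about $m^{1-c/\log(1/\alpha)}$ samples.
- Every method needs order $\min\{s,m^{1-C/\log(1/\alpha)}\}$ samples.

Sublinear estimation of this type was discovered by Kong and Valiant (2018) for explained variance in regression, and we use their estimator of inverse-covariance quadratic forms. For Gaussian networks such forms give the couplings directly. For Ising networks they do not, because the inverse covariance does not follow the graph and local fields need not be close to Gaussian. Our structural theorems close this gap. Related lower bounds for Gaussian models are due to Ren et al. (2015) and Verzelen and Gassiat (2018).

Section 2 fixes the setting and Section 3 states the structural theorems. Section 4 constructs the estimators, Section 5 gives their guarantees, and Section 6 gives the lower bound. Proofs are in the appendices.

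## 2 Background and Preliminaries

### 2.1 Background and Motivation

**Definition 1 (Ising network).** For a symmetric $m\times m$ matrix $A$ with zero diagonal and a field $h\in\mathbb R^m$, let
$$P_{A,h}(x)\propto\exp(\tfrac12x^\top Ax+h^\top x),\qquad x\in\{\pm1\}^m .$$
Its edges are the pairs with $A_{ij}\ne0$.

Write $\partial_kF=\frac12(F|_{x_k=1}-F|_{x_k=-1})$.

**Theorem 1 (Eldan, Koehler and Zeitouni, 2022).** *If $\lambda_{\max}(A)-\lambda_{\min}(A)\le1-1/K$, then for every field $h'$ and every $F$,*
$$\operatorname{Var}_{A,h'}F\le K\sum_k\mathbb E_{A,h'}(\partial_kF)^2.\tag{1}$$

Even under (1), the partitioned ratio is hard to model. Take a four-cycle with groups $(x_1,x_2)$ and $(y_1,y_2)$, links $x_1y_1$ and $x_2y_2$, and all couplings equal to $\beta>0$. The ratio is proportional to
$$\frac{e^{\beta(x_1y_1+x_2y_2)}}{(1+x_1x_2\tanh^3\beta)(1+y_1y_2\tanh^3\beta)} .$$
It couples $x_1$ and $x_2$, which have no common neighbour in the other group. So the factorization over "passages" stated in Theorem 4 of Liu et al. fails here. In larger networks the denominator depends on all endpoints of the links and need not be pairwise. The joint law is therefore not a sparse pairwise change of the product of its marginals, and we will not assume a model for their ratio.

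### 2.2 Definitions

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_p$ is the $\ell_p$ norm, and $A_{UW}$ is a submatrix. The positive constants $c,C$ may change from line to line. Outside the lower bound, they depend only on the number $K\ge2$ below, which we take as known.

**Definition 2 (Regular network).** $P_{A,h}$ is *$K$-regular* if

1. $\|A\|\le K$;
2. inequality (1) holds for every field $h'$;
3. $\operatorname{Var}_{A,h}X_k\ge1/K$ for every $k$.

The third condition excludes frozen variables and is automatic when $h=0$. The first two hold under the spectral condition of Theorem 1, which allows complete graphs with rows of $\ell_1$ norm of order $\sqrt m$.

The first two conditions pass to principal submatrices of $A$: send the fields of the deleted variables to $+\infty$ and compensate in the other fields. Applying (1) to linear functions bounds the Hessian of the log-partition function. So for every principal submatrix and every field,
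$$\operatorname{Cov}(X)\preceq KI,\qquad \log\mathbb Ee^{\theta^\top(X-\mathbb EX)}\le K\|\theta\|^2/2.\tag{2}$$

**Definition 3 (Separated pair).** A pair $(i,j)$ is *$(s,\varepsilon)$-separated* if the other vertices can be partitioned into $U_1,S,U_2$ with $|S|\le s$ so that the following holds. The block of $A$ with rows $U_1\cup\{i\}$ and columns $U_2\cup\{j\}$, with its $(i,j)$ entry set to zero, has spectral norm at most $\varepsilon$.

By Menger's theorem, a pair is $(s,0)$-separated exactly when at most $s$ internally disjoint paths of length at least two join it. In a PMN with at most $s$ links, every pair with one vertex in each group is $(s,0)$-separated.

## 3 Inverse Covariance of Dense Networks

The mean-field approximation replaces $A$ by the off-diagonal part of $-\Sigma^{-1}$, where $\Sigma=\operatorname{Cov}(X)$ (Kappen and Rodríguez, 1998). Its error need not be small. Our first result says that it is always nearly sparse.

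**Theorem 2.** *There is $p=p(K)>2$ such that every $K$-regular network satisfies $\Sigma\succeq cI$ and*
$$\|(\Sigma^{-1}+A)z\|_p\le C\|z\|_p\qquad\text{for all }z\in\mathbb R^m.$$

In particular, each row of $\Sigma^{-1}+A$ has bounded $\ell_{p'}$ norm, where $p'=p/(p-1)<2$. The rows of $A$ need not have this property.

Put $\eta=\frac12-\frac1p$, so that $\|z\|_p\le\|z\|^{1-2\eta}\|z\|_\infty^{2\eta}$. The linear form $z^\top\Sigma^{-1}X$ has covariance $z_k$ with $X_k$. When all these covariances are small, it behaves in two respects as it would in a Gaussian network.

**Theorem 3.** *Every $K$-regular network has the following properties.*

*(a) If $U_1,S,U_2$ partition the vertices and $z_{U_2}=0$, then*
$$\|(\Sigma^{-1}z)_{U_2}\|\le C\big(|S|^\eta\|z\|_p+\|A_{U_1U_2}\|\,\|z\|\big).$$

*(b) For every $z$, the third cumulant of $z^\top\Sigma^{-1}X$ is at most $C\|z\|^2\|z\|_p$ in absolute value.*

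Both theorems are proved in Appendix A.

## 4 Estimating Couplings from Samples

Fix a pair $(i,j)$. Let $Z$ be the vector of the other variables and let $\mu=\mathbb EZ$. For $a,b\in\{\pm1\}$, let $1_{ab}$ indicate the event $\{X_i=a,X_j=b\}$. Define
$$\Phi_{ab}(\theta)=\log\mathbb E\big[1_{ab}e^{\theta^\top(Z-\mu)}\big],\qquad I_{ab}(\lambda)=\min_{\|z\|_\infty\le\lambda}\Phi^*_{ab}(z),$$
where $*$ denotes the Legendre transform. By the Gibbs variational principle, $I_{ab}(\lambda)$ is the least value of $\mathbb E[q\log q]$ over probability densities $q$ supported on this event with $\|\mathbb E[qZ]-\mu\|_\infty\le\lambda$.

Let $w,w'$ be the vectors of couplings from $i,j$ to $Z$. Let $\Lambda(\theta)$ be the log-partition function of the network with $i,j$ deleted and $\theta$ added to its field, and put $\Gamma=\Lambda^*$. Definition 1 gives
$$\Phi_{ab}^*(z)=\Gamma(\mu+z)-(aw+bw')^\top(\mu+z)-A_{ij}ab-h_ia-h_jb+\text{const}.\tag{3}$$
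Only one term contains the product $ab$. Therefore
$$A_{ij}=-\frac14\sum_{a,b}ab\,I_{ab}(0).\tag{4}$$

### 4.1 The Balancing Estimator

Let $X^{(1)},\dots,X^{(n)}$ be independent samples. Matching all the means exactly is generally impossible when $n<m$, so we match them up to a tolerance $\lambda$. For a failure probability $\delta$, put $\tau=\sqrt{\log(4m^3/\delta)/n}$ and define
$$\hat I_{ab}=\min\Big\{\frac1n\sum_t r_t\log r_t\ :\ 0\le r_t\le\frac{1_{ab}(X^{(t)})}{\tau},\ \ \frac1n\sum_tr_t=1,\ \ \Big\|\frac1n\sum_t(r_t-1)Z^{(t)}\Big\|_\infty\le\lambda\Big\}.$$
The estimate is $\hat A_{ij}=-\frac14\sum_{a,b}ab\,\hat I_{ab}$, or zero if a program is infeasible.

Each program is a relaxed form of entropy balancing (Hainmueller, 2012). Without the cap on the weights, it is dual to $\ell_1$-penalized Kullback–Leibler density ratio estimation (Sugiyama et al., 2008), the criterion used by Liu et al. We use only the optimal values. The fitted ratios may be far from the truth, but Theorem 3(a) makes their errors cancel in the alternating sum.

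### 4.2 The Corrected Estimator

Without a small separator the errors need not cancel, so we estimate them. For each $(a,b)$, run greedy coordinate descent on $\Phi=\Phi_{ab}$ until $z=\nabla\Phi(\theta)$ is small in every coordinate. Its Euclidean norm may still be of order one. Theorem 3(b) nevertheless shows that one Newton step predicts the optimal value:
$$I_{ab}(0)\approx-\Phi(\theta)+\tfrac12z^\top[\nabla^2\Phi(\theta)]^{-1}z.$$
We replace the inverse by a polynomial, estimate each monomial from independent batches, and substitute into (4). Call the result $\tilde A_{ij}$. Appendix C specifies each step.

## 5 High-dimensional Structure Recovery

**Theorem 4.** *There are $\eta,c,C>0$, depending only on $K$, with the following property. Suppose the network is $K$-regular and $C\tau\le\lambda\le c$. Then with probability at least $1-\delta$, for all $s,\varepsilon\geq0$ and all $(s,\varepsilon)$-separated pairs,*
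$$|\hat A_{ij}-A_{ij}|\le C\Big(\frac\tau\lambda+(s\lambda^2)^\eta+\varepsilon\Big).$$

The proof is in Appendix B. Taking $\lambda$ to be a large multiple of $\tau/\alpha$, which does not depend on $s$, gives the following.

**Corollary 1.** *Let $\alpha\in(0,\frac12]$ and $s\ge1$. If $n\ge\alpha^{-C}s\log(m/\delta)$, then with probability at least $1-\delta$ we have $|\hat A_{ij}-A_{ij}|\le\alpha/3$ for all $(s,0)$-separated pairs. In a $K$-regular PMN with at most $s$ links, each of magnitude at least $\alpha$, thresholding the between-group estimates at $\alpha/2$ recovers the links and their signs.*

The corollary needs no incoherence condition and no assumption on the partitioned ratio. The next result needs no assumption on the graph.

**Theorem 5.** *Suppose the network is $K$-regular, $\alpha\in(0,\frac12]$ and*
$$n\ge\alpha^{-C}\,m^{1-c/\log(1/\alpha)}\log(m/\delta).$$
*Then $\max_{i\ne j}|\tilde A_{ij}-A_{ij}|\le\alpha/3$ with probability at least $1-\delta$.*

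The proof is in Appendix C. Both estimators can be computed to the required accuracy in time polynomial in $m$ and $n$.

## 6 Lower Bound

**Theorem 6.** *There is an absolute constant $C_0$ such that for each $\gamma\in(0,1)$ there are $c_\gamma,s_\gamma>0$ with the following property. Let $m\ge s\ge s_\gamma$, and fix a partition into halves that separates vertices $1$ and $2$. Consider the networks with $h=0$, $\|A\|\le1/4$ and at most $s$ links. If*
$$n\le\min\{c_\gamma s,\ m^{1-\gamma}\},$$
*then every test of $A_{12}=0$ against $A_{12}\ge e^{-C_0/\gamma}$ errs with probability at least $1/3$ on one of these networks.*

The proof is in Appendix D. These networks are $2$-regular by Theorem 1. Taking $\gamma=C_0/\log(1/\alpha)$ for small $\alpha$ shows that the cost of estimating a coupling is
$$\min\{s,\ m^{1-\Theta(1/\log(1/\alpha))}\},$$
up to a factor $\log m$ and factors depending only on $\alpha$ and $K$.

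We have not determined the constant in the exponent or the best power of $1/\alpha$. The hard networks also contain weak links. If *every* link is promised to be strong, fewer than $s$ samples may suffice.

## A Proofs of Theorems 2 and 3

### A.1 A continuous field

We use the Hubbard–Stratonovich transform, as in Bauerschmidt and Bodineau (2019). Let $B=A+(K+1)I$, so that $I\preceq B\preceq(2K+1)I$. Put
$$\Psi=h+BX+B^{1/2}g,$$
where $g$ is an independent standard Gaussian vector. Given $\Psi$, the $X_k$ are independent with means $\tanh\Psi_k$. The law $\nu$ of $\Psi$ has density proportional to $e^{-V}$, where
$$V(\psi)=\tfrac12(\psi-h)^\top B^{-1}(\psi-h)-\sum_k\log\cosh\psi_k .$$
Its Hessian is $H=B^{-1}-D$, with $D$ diagonal and $D_k=\operatorname{sech}^2\psi_k$. Thus $\|H\|\le1$ and $|D_k'|\le1$.

**Lemma 1.** *For some $K_1=K_1(K)$, we have $\operatorname{Var}_\nu f\le K_1\mathbb E\|\nabla f\|^2$. Moreover $\mathbb ED_k\ge c$, $\Sigma\succeq cI$, and every configuration of at most three variables has probability at least $c$.*

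*Proof.* Let $F(x)=\mathbb Ef(h+Bx+B^{1/2}g)$. Then $\partial_kF(x)$ is an average, over some $|r|\le2$, of expectations of $(B\nabla f)_k$ under $N(h+Bx+rBe_k,B)$. The density of this law with respect to $N(h+Bx,B)$ has second moment $e^{r^2B_{kk}}\le C$. By Cauchy–Schwarz,
$$(\partial_kF(x))^2\le C\,\mathbb E[(B\nabla f)_k^2\mid X=x].$$
Now (1) bounds $\operatorname{Var}F(X)$ by $C\mathbb E\|\nabla f\|^2$. The Gaussian Poincaré inequality gives the same bound for $\mathbb E\operatorname{Var}(f\mid X)$. This proves the first claim.

Next,
$$1/K\le\operatorname{Var}X_k=\mathbb ED_k+\operatorname{Var}\tanh\Psi_k\le(1+K_1)\mathbb ED_k,$$
and $\Sigma\succeq\mathbb E\operatorname{Cov}(X\mid\Psi)=\mathbb ED$. Since $\operatorname{Var}\Psi_k\le K_1$, the bound $\mathbb ED_k\ge c$ forces $|\mathbb E\Psi_k|\le C$. Any three coordinates of $\Psi$ therefore lie in $[-C,C]$ with probability at least $1/2$, which gives the last claim. ∎

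### A.2 An estimate above exponent two

For a vector field $u:\mathbb R^m\to\mathbb R^m$, write $\|u\|_{L^r}=(\mathbb E\|u(\Psi)\|_r^r)^{1/r}$. The next lemma is an analogue, in the coordinate index, of the estimate of Meyers (1963).

**Lemma 2.** *There are $p_1=p_1(K)>2$ and a linear map $y\mapsto u_y$ from $\mathbb R^m$ to mean-zero vector fields with the following properties. For $a=\operatorname{Cov}(\Psi)^{-1}y$ and $f\in H^1(\nu)$,*
$$\operatorname{Cov}(a^\top\Psi,f)=\mathbb E[(y+u_y)^\top\nabla f].\tag{5}$$
*For every orthogonal matrix $O$ and every $r\in[2,p_1]$,*
$$\|Ou_y\|_{L^r}\le C\|y\|_r.\tag{6}$$

*Proof.* Let $\mathcal L=-\Delta+\nabla V\cdot\nabla$, acting coordinatewise on fields, and let $\mathcal L_1=\mathcal L+H$. Both are self-adjoint in $L^2(\nu)$. We use two standard facts for smooth potentials with bounded Hessian.

- $e^{-t\mathcal L}$ is the semigroup of the Langevin diffusion, which preserves $\nu$. The Jacobian $J_t$ of its flow solves $\dot J_t=-HJ_t$, so $\|J_t\|\le e^t$.
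- $\nabla e^{-t\mathcal L}=e^{-t\mathcal L_1}\nabla$ on $H^1(\nu)$. This is the commutation relation behind the representation of Helffer and Sjöstrand (1994).

Let $\Pi u=\mathbb Eu$ and $Q=I-\Pi$. Define
$$\mathcal B=\mathcal L+QHQ,\qquad T_ty=e^{-t\mathcal B}(-QHy)=e^{-t\mathcal B}QDy.$$

*Step 1: decay in $L^2$.* The space $\mathcal G=\{\nabla f:f\in H^1(\nu)\}$ is closed by Lemma 1. By the commutation relation it reduces $\mathcal L_1$. Also $\mathcal L_1\ge1/K_1$ on $\mathcal G$, because
$$\|\nabla e^{-t\mathcal L}f\|_{L^2}=\|\mathcal L^{1/2}e^{-t\mathcal L}f\|_{L^2}\le e^{-t/K_1}\|\nabla f\|_{L^2}.$$
Constant fields lie in $\mathcal G$, and so does $Hy=\nabla(y^\top\nabla V)$. Hence the bounded self-adjoint operator $\mathcal B-\mathcal L_1=\Pi H\Pi-\Pi H-H\Pi$ has range in $\mathcal G$, and $\mathcal G$ reduces $\mathcal B$.

Since $\mathcal B$ annihilates constants, the mean-zero part $\mathcal G_0$ of $\mathcal G$ also reduces $\mathcal B$. On $\mathcal G_0$ the quadratic forms of $\mathcal B$ and $\mathcal L_1$ agree. As $QHy\in\mathcal G_0$,
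$$\|OT_ty\|_{L^2}\le e^{-t/K_1}\|y\|.\tag{7}$$

*Step 2: growth in $L^4$.* Consider bounded mean-zero fields with bounded continuous derivative. Put
$$[u]=(\mathbb E\|\nabla u\|_{S_4}^4)^{1/4},\qquad\|M\|_{S_4}^4=\operatorname{tr}\big((MM^\top)^2\big).$$
For a mean-zero scalar $f$, Lemma 1 gives
$$\mathbb Ef^4=\operatorname{Var}(f^2)+(\mathbb Ef^2)^2\le5K_1(\mathbb Ef^4)^{1/2}(\mathbb E\|\nabla f\|^4)^{1/2}.$$
The fourth powers of the row norms of a matrix $M$ sum to at most $\|M\|_{S_4}^4$. Applying the last inequality to each coordinate of $Ou$ therefore yields
$$\|Ou\|_{L^4}\le C[Ou]=C[u].\tag{8}$$

The Jacobian of $Hu$ is $H\nabla u-\operatorname{diag}(D_k'u_k)$. Hence
$$[QHQu]\le[u]+\|u\|_{L^4}\le C[u].$$
The chain rule along the diffusion, Jensen's inequality and invariance of $\nu$ give $[e^{-t\mathcal L}u]\le e^t[u]$. Finally, $[QDy]\le\|y\|_4$.

Expand $e^{-t\mathcal B}$ in its Dyson series around $e^{-t\mathcal L}$. The $j$-th term integrates, over a simplex of volume $t^j/j!$, a product containing $j$ factors $QHQ$. Every factor preserves our class of fields. So (8) gives
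$$\|OT_ty\|_{L^4}\le Ce^t\sum_j\frac{(Ct)^j}{j!}\|y\|_4\le Ce^{Ct}\|y\|_4.\tag{9}$$

*Step 3: interpolation.* Apply the Riesz–Thorin theorem to (7) and (9). For $p_1$ close enough to $2$, it gives $\|OT_ty\|_{L^r}\le Ce^{-ct}\|y\|_r$ for all $r\in[2,p_1]$. Thus $u_y=\int_0^\infty T_ty\,dt$ satisfies (6).

We have $u_y\in\mathcal G_0$ and $\mathcal Bu_y=-QHy$. So $v=y+u_y$ satisfies $Q\mathcal L_1v=0$, which means that $\mathcal L_1v$ is a constant vector $a$. Since $v\in\mathcal G$, with $\ell(\psi)=a^\top\psi$ we obtain
$$v=\int_0^\infty e^{-t\mathcal L_1}a\,dt=\int_0^\infty\nabla e^{-t\mathcal L}\ell\,dt .$$
Integration by parts gives $\mathbb E[v^\top\nabla f]=\operatorname{Cov}(\ell,f)$. Taking $f=\psi_k$ for each $k$ shows that $y=\operatorname{Cov}(\Psi)a$. ∎

### A.3 Proof of Theorem 2

We have $\operatorname{Cov}(\Psi)=B+B\Sigma B$ and $\operatorname{Cov}(\tanh\Psi,\Psi)=\Sigma B$. Applying (5) to each $f=\tanh\psi_k$ gives
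$$\mathbb E[D(y+u_y)]=\Sigma B(B+B\Sigma B)^{-1}y=My,\qquad M=(\Sigma^{-1}+B)^{-1}.$$
By (6), $M$ has norm at most $C$ on $\ell_{p_1}$. By Lemma 1, $cI\preceq M\preceq I$, so $I-M$ has norm at most $1-c$ on $\ell_2$. By Riesz–Thorin, it has norm at most $1-c/2$ on $\ell_p$ for some $p\in(2,p_1]$. The Neumann series then bounds $M^{-1}=\Sigma^{-1}+A+(K+1)I$ on $\ell_p$. ∎

### A.4 Proof of Theorem 3

Put $\beta=\Sigma^{-1}z$, $L=\beta^\top X$, $y=(\Sigma^{-1}+B)z$ and $v=y+u_y$. Theorem 2 and (6) give
$$\|y\|_r+\|v\|_{L^r}\le C\|z\|_r\qquad(r=2,p).\tag{10}$$
The vector in (5) is $a=B^{-1}\beta$. Thus $a^\top\Psi$ equals $L$ plus a Gaussian variable independent of $X$.

*Part (b).* Let $\ell=a^\top(\Psi-\mathbb E\Psi)$, which has the same third cumulant as $L$. Taking $f=\ell^2$ in (5) gives $\mathbb E\ell^3=2\mathbb E[\ell\,a^\top u_y]$. Choose $O$ in (6) with first row $a/\|a\|$. Then
$$|\mathbb E\ell^3|\le C\|a\|^2\|y\|_p\le C\|z\|^2\|z\|_p .$$

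*Part (a).* Put $W=U_1\cup S$, $Y=X_{U_2}$, $L_2=\beta_{U_2}^\top Y$ and $F=\mathbb E[L_2\mid X_W]$. Since $z_{U_2}=0$, we have $\operatorname{Cov}(L,L_2)=0$. Therefore
$$-\operatorname{Cov}(L,F)=\operatorname{Cov}(L,L_2-F)=\mathbb E\operatorname{Var}(L_2\mid X_W)\ge\mathbb E\operatorname{Var}(L_2\mid X_W,\Psi)\ge c\|\beta_{U_2}\|^2.\tag{11}$$

We claim that for every $T\subseteq W$ and every value $x$ of $X_W$,
$$\sum_{k\in T}(\partial_kF(x))^2\le C\|A_{TU_2}\|^2\|\beta_{U_2}\|^2.\tag{12}$$
Work under the law of $Y$ given $X_W=x$, which satisfies (1) and (2). Flipping $x_k$ multiplies this law by a density $\omega_k\propto\exp(-2x_kA_{kU_2}Y)$. Hence $2|\partial_kF(x)|=|\operatorname{Cov}(L_2,\omega_k)|$, and $\mathbb E\omega_k^2\le C$ by (2).

For a unit vector $b\in\mathbb R^T$, flipping $Y_r$ changes $\sum_kb_k\omega_k$ by $\sum_kb_k\omega_kR_{kr}$, where $R_{kr}=e^{4x_kA_{kr}Y_r}-1$. The spectral norm is submultiplicative for entrywise products. Expanding the exponential thus gives
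$$\|R\|\le e^{4\|A_{TU_2}\|}-1\le C\|A_{TU_2}\|.$$
By (1), $\operatorname{Var}(\sum_kb_k\omega_k)\le C\|A_{TU_2}\|^2$. Cauchy–Schwarz and maximization over $b$ prove (12).

Now let $f(\psi)=\mathbb E[F\mid\Psi=\psi]$. Then $\partial f/\partial\psi_k=D_k\,\mathbb E[\partial_kF\mid\Psi=\psi]$, which vanishes for $k\in U_2$. By (5),
$$\operatorname{Cov}(L,F)=\operatorname{Cov}(a^\top\Psi,f)=\mathbb E[v^\top\nabla f].$$
Split the inner product between $S$ and $U_1$, and use $(\mathbb E\|v_S\|^2)^{1/2}\le|S|^\eta\|v\|_{L^p}$. Then (10) and (12) give
$$|\operatorname{Cov}(L,F)|\le C\big(|S|^\eta\|z\|_p+\|A_{U_1U_2}\|\|z\|\big)\|\beta_{U_2}\|.$$
Comparing with (11) finishes the proof. ∎

## B Proof of Theorem 4

### B.1 The population programs

The map $\nabla\Lambda$ is a diffeomorphism onto $(-1,1)^{m-2}$. The matrix $\nabla^2\Gamma(\mu')$ is the inverse covariance of the network with $i,j$ deleted and with its field chosen to give mean $\mu'$. In particular, $\nabla^2\Gamma\succeq I/K$.

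By Lemma 1 there is $c_0>0$ such that the cube $[-1+c_0,1-c_0]^{m-2}$ contains $\mu^{ab}=\mathbb E[Z\mid X_i=a,X_j=b]$ and all $\mu+z$ with $\|z\|_\infty\le c_0$. The networks with means in this cube are $K'$-regular for some $K'=K'(K)$. On the cube, therefore, $\nabla^2\Gamma\preceq CI$ and Theorem 3 applies. From now on, $p$ and $\eta$ are the exponents for $K'$.

The function $\Phi_{ab}^*$ attains its minimum $-\log\mathbb E1_{ab}\in[0,C]$ at $\mu^{ab}-\mu$. This vector has norm at most $(K/\mathbb E1_{ab})^{1/2}\le C$ by (2). Consequently,
$$0\le\Phi^*_{ab}(z)\le C(1+\|z\|^2),\qquad\|\nabla\Phi^*_{ab}(z)\|\le C(1+\|z\|)\qquad(\|z\|_\infty\le c_0).\tag{13}$$

For $0\le\lambda\le c_0$, let $z^*$ attain $I_{ab}(\lambda)$. Since $\Phi^*_{ab}(z^*)\le\Phi^*_{ab}(0)$, strong convexity and (13) give $\|z^*\|\le C$. The optimal density is
$$q=1_{ab}e^u,\qquad u=\theta^\top(Z-\mu)+\theta_0,$$
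with $\theta=\nabla\Phi_{ab}^*(z^*)$ and $\theta_0=-\Phi_{ab}(\theta)$. Optimality over the box gives $\theta^\top z^*=-\lambda\|\theta\|_1$. Hence
$$I_{ab}(\lambda)=\theta_0-\lambda\|\theta\|_1,\qquad\|\theta\|+|\theta_0|+\lambda\|\theta\|_1\le C.\tag{14}$$

### B.2 Cancellation of the bias

**Lemma 3.** *If $(i,j)$ is $(s,\varepsilon)$-separated and $\lambda\le c_0$, then*
$$\Big|A_{ij}+\tfrac14\sum_{a,b}ab\,I_{ab}(\lambda)\Big|\le C\big((s\lambda^2)^\eta+\varepsilon\big).$$

*Proof.* Put $g=\nabla\Gamma(\mu)$ and $G(z)=\Gamma(\mu+z)-\Gamma(\mu)-g^\top z$. By (3), $I_{ab}(\lambda)-I_{ab}(0)$ is the minimum over $\|z\|_\infty\le\lambda$ of
$$E(z)=G(z)+(g-aw-bw')^\top z.$$
Let $z_1,z_2$ be the restrictions of $z$ to $U_1,U_2$, extended by zero. We compare $E$ with
$$\tilde E(z)=\big[G(z_1)+(g-aw)^\top z_1\big]+\big[G(z_2)+(g-bw')^\top z_2\big].$$
The linear coefficients have bounded norm, by (13) and $\|w\|,\|w'\|\le K$. By strong convexity, both functions have minimizers over the box of norm at most $C$. For $z$ in the box with $\|z\|\le C$, there are three differences between them.

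- Setting $z_S=0$ changes $E$ by at most $C\|z_S\|\le C\min\{1,\lambda\sqrt s\}\le C(s\lambda^2)^\eta$.
- The terms $w^\top z_2$ and $w'^\top z_1$ are at most $C\varepsilon$ in absolute value.
- We have
$$G(z_1+z_2)-G(z_1)-G(z_2)=\int_0^1\!\!\int_0^1z_2^\top\nabla^2\Gamma(\mu+t_1z_1+t_2z_2)z_1\,dt_1dt_2.$$
By Theorem 3(a) and $\|z_1\|_p\le C\lambda^{2\eta}$, this is at most $C((s\lambda^2)^\eta+\varepsilon)$ in absolute value.

The two minima thus differ by at most $C((s\lambda^2)^\eta+\varepsilon)$. Because the box is a product set, $\min\tilde E$ is a function of $a$ plus a function of $b$. Its alternating sum is zero, and (4) completes the proof. ∎

### B.3 Sampling error

**Lemma 4.** *If $C\tau\le\lambda\le c_0$, then with probability at least $1-\delta$ we have $|\hat I_{ab}-I_{ab}(\lambda)|\le C\tau/\lambda$ for all $i,j,a,b$.*

*Proof.* Write $\hat{\mathbb E}$ for the sample average. Let $u$ be as in Section B.1, for any tolerance in $[0,c_0]$, and put $U=1+|u|$. By (2) and (14), $\mathbb Ee^{5U}\le C$. If $|Y|\le\min\{e^{2U},U/\tau\}$, then for $k\ge2$,
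$$\mathbb E|Y|^k\le\mathbb E[e^{4U}(U/\tau)^{k-2}]\le C(k-2)!\,\tau^{2-k}.$$
Bernstein's inequality gives $|\hat{\mathbb E}Y-\mathbb EY|\le C\tau$, except with probability $2e^{-n\tau^2}$. We apply this to the $X_k$ and to the variables $\bar q$, $\bar qZ_k$, $\bar q\log\bar q$ and $1_{ab}\phi(u)$ defined below. There are at most $2m^3$ variables in all, so the bounds hold together with probability at least $1-\delta$.

*Upper bound.* Let $q$ be optimal for the tolerance $\lambda'=\lambda-C_1\tau$, and let $\bar q=\min\{q,1/(2\tau)\}$. Then $\mathbb E(q-\bar q)\le2\tau\mathbb Eq^2\le C\tau$ and $\bar q\log\bar q\le q\log q$. So
$$\hat{\mathbb E}\bar q=1+O(\tau),\qquad\hat{\mathbb E}[\bar qZ_k]=\mathbb E[qZ_k]+O(\tau),$$
with constants independent of $C_1$. For $C_1$ large enough, the weights $r=\bar q/\hat{\mathbb E}\bar q$ are feasible. Hence $\hat I_{ab}\le I_{ab}(\lambda')+C\tau$. The function $I_{ab}$ is convex and nonnegative, so
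$$I_{ab}(\lambda')\le I_{ab}(\lambda)+(1-\lambda'/\lambda)I_{ab}(0)\le I_{ab}(\lambda)+C\tau/\lambda.$$

*Lower bound.* Take $u$ for the tolerance $\lambda$, and let
$$\phi(u)=\max_{0\le r\le1/\tau}\{r(u+1)-r\log r\}.$$
Then $0\le\phi(u)\le\min\{e^u,U/\tau\}$, so $\hat{\mathbb E}[1_{ab}\phi(u)]\le1+C\tau$. For all feasible weights,
$$\hat{\mathbb E}[r\log r]\ge\hat{\mathbb E}[r(u+1)]-\hat{\mathbb E}[1_{ab}\phi(u)]\ge\theta_0-\|\theta\|_1(\lambda+C\tau)-C\tau.$$
By (14), this is at least $I_{ab}(\lambda)-C\tau/\lambda$. ∎

Lemmas 3 and 4 prove Theorem 4.

## C Proof of Theorem 5

By (4), it suffices to estimate each $I_{ab}(0)$ within $\alpha/3$. Fix $i,j,a,b$ and write $\Phi=\Phi_{ab}$. Every step below uses fresh samples, and the same samples serve all $i,j,a,b$.

Each scalar expectation is estimated by the median of $C\log(m/(\alpha\delta))$ independent repetitions of an unbiased estimator. There are at most $\alpha^{-C}m^3$ such expectations. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ every error is at most twice the standard deviation of one repetition. We work on this event.

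*Step 1: a sublevel set.* By (13), $\min\Phi=-\Phi^*(0)\ge-C$. Fenchel's inequality at the point $c_0\theta/\|\theta\|$ gives $\Phi(\theta)\ge c_0\|\theta\|-C$. Thus $\Phi(\theta)\le0$ implies $\|\theta\|\le C$. For such $\theta$, put
$$N=\mathbb E[1_{ab}e^{\theta^\top Z}],\qquad q=1_{ab}e^{\theta^\top Z}/N.$$
By (2), each fixed moment of $q$ is bounded. Batches of size $C\epsilon^{-2}$ therefore estimate $N$ to relative accuracy $\epsilon$. They also estimate $\Phi(\theta)=\log N-\theta^\top\mu$, and every coordinate of $\nabla\Phi(\theta)=\mathbb E[qZ]-\mu$, to accuracy $\epsilon$.

*Step 2: coordinate descent.* Let $\lambda=c\alpha^{1/(2\eta)}\le c_0/2$. Start at $\theta=0$, where $\Phi\le0$, and estimate the gradient within $\lambda/4$ in each coordinate. If some estimated coordinate exceeds $\lambda$ in absolute value, move that coordinate of $\theta$ by $\lambda/2$ in the opposite direction and repeat.

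The diagonal entries of $\nabla^2\Phi$ are at most one, so each move lowers $\Phi$ by at least $\lambda^2/4$. The procedure stays in $\{\Phi\le0\}$ and stops within $C/\lambda^2$ rounds. At the final point, $z=\nabla\Phi(\theta)$ satisfies $\|z\|_\infty\le2\lambda$ and $\|z\|\le(K\mathbb Eq^2)^{1/2}\le C$.

*Step 3: the Newton step.* Put $\varphi(t)=\Phi^*(tz)$ and $\Sigma_t=[\nabla^2\Gamma(\mu+tz)]^{-1}$. Then $\varphi''(t)=z^\top\Sigma_t^{-1}z$. Also $-\varphi'''(t)$ is the third cumulant of $z^\top\Sigma_t^{-1}Z$ in the network with mean $\mu+tz$. Theorem 3(b) gives $|\varphi'''|\le C\lambda^{2\eta}$ on $[0,1]$. Since $\Phi(\theta)=\varphi'(1)-\varphi(1)$,
$$I_{ab}(0)+\Phi(\theta)=\int_0^1t\varphi''(t)\,dt=\tfrac12z^\top\Sigma^{-1}z+O(\lambda^{2\eta}),$$
where now $\Sigma=\Sigma_1=\nabla^2\Phi(\theta)$. For $c$ small, the error is at most $\alpha/12$.

*Step 4: the quadratic form.* We follow Kong and Valiant (2018). Since $cI\preceq\Sigma\preceq KI$, replacing $\Sigma^{-1}$ by $K^{-1}\sum_{l=0}^d(I-\Sigma/K)^l$ changes the form by at most $\alpha/12$ when $d=\lceil C\log(1/\alpha)\rceil$. The absolute values of the coefficients of this polynomial sum to at most $2^{d+1}$. It remains to estimate $M_k=z^\top\Sigma^kz$, for $0\le k\le d$, within $2^{-d-1}\alpha/12$.

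Suppose first that $N$ is known. For independent samples $X,X'$,
$$\mathbb E[q(X)(Z-Z')]=z,\qquad\mathbb E[\tfrac12q(X)q(X')(Z-Z')(Z-Z')^\top]=\Sigma.$$
Average these expressions over disjoint batches of $n_0$ pairs, giving independent $\hat z,\hat z',\hat\Sigma^{(1)},\dots,\hat\Sigma^{(k)}$. By (2) and Hölder's inequality, for fixed unit vectors $x,y$ the variances of $y^\top\hat z$ and $y^\top\hat\Sigma^{(l)}x$ are at most $C/n_0$.

Put $x_0=\hat z$ and $x_l=\hat\Sigma^{(l)}x_{l-1}$. Summing the variance bounds over coordinates gives $\mathbb E\|x_l\|^2\le[C(1+m/n_0)]^{l+1}$. In the decomposition
$$\hat z'^\top x_k-M_k=(\hat z'-z)^\top x_k+\sum_{l=1}^kz^\top\Sigma^{k-l}(\hat\Sigma^{(l)}-\Sigma)x_{l-1}+z^\top\Sigma^k(\hat z-z),$$
the terms are centred and orthogonal. Therefore
$$\operatorname{Var}(\hat z'^\top x_k)\le C^{d+1}(1+m/n_0)^{d+1}/n_0 .$$
If $n_0\ge Rm^{1-1/(d+2)}$ with $R\ge1$, this is at most $(2C)^{d+1}/R$. So $R=\alpha^{-C}$ gives the required accuracy.

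Using an estimate $\hat N$ in place of $N$ multiplies $\hat z'^\top x_k$ by $(N/\hat N)^{2k+2}$. Since $|M_k|\le C^{d+1}$, relative accuracy $\alpha^C$ suffices, and Step 1 supplies it. Step 1 also supplies $\Phi(\theta)$ within $\alpha/12$. Adding up the errors and the batch sizes proves the theorem. ∎

## D Proof of Theorem 6

We hide a sign in a chain of $k=2\lceil2/\gamma\rceil$ layers. In this appendix $C$ is absolute, $C_k$ depends only on $k$, and $o(1)$ refers to $s\to\infty$, uniformly in $m\ge s$.

### D.1 The networks

Let $N=\lfloor m/(3k)\rfloor$, $s'=s/(8k)$, $\pi=s'/N\le1/2$ and $\beta=b/\sqrt{s'}$, where $b>0$ is a small absolute constant. Put variables $W_{lr}$, for $l\le k$ and $r\le N$, in the group of $X_1$. All variables other than $X_1$, $X_2$ and the $W_{lr}$ are isolated.

Draw independent $u_{lr}$, equal to $0$ with probability $1-\pi$ and to a uniform sign otherwise. Let $N_l=\sum_ru_{lr}^2$ and $\rho_l=\beta^2N_l$. Call $u$ *good* if $N_l\in[s'/2,2s']$ for all $l$. This has probability $1-o(1)$.

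For $\sigma=\pm1$ and $J\in\mathbb R$, define a law $Q_{\sigma,u,J}$ as follows.

1. Draw $(X_1,X_2)$ with probability proportional to $e^{JX_1X_2}$.
2. Set $g_0=X_1$ and $g_k=\sigma X_2$. Draw independent standard Gaussians $g_1,\dots,g_{k-1}$, and put $\xi_l=g_{l-1}+g_l$.
3. Draw the $W_{lr}\in\{\pm1\}$ independently, with means $u_{lr}\tanh(\beta\xi_l)$.

Reweight this law by $e^{-R}$, where
$$R=\sum_lN_l\big(\tfrac12\beta^2\xi_l^2-\log\cosh\beta\xi_l\big),\qquad0\le R\le\sum_lN_l\beta^4\xi_l^4/12.$$
For good $u$, this changes the law by at most $\mathbb ER\le C_k/s$ in total variation. With $Y_l=\beta\sum_ru_{lr}W_{lr}$, the new density is proportional to
$$\exp\Big(JX_1X_2-\tfrac12\sum_{l=1}^{k-1}g_l^2-\tfrac12\sum_l\rho_l\xi_l^2+\sum_l\xi_lY_l\Big).$$
Integrating out the Gaussians leaves a zero-field Ising network with exponent
$$JX_1X_2+Y_1g_0+Y_kg_k+\tfrac12f^\top G^{-1}f .$$
Here, for $1\le l\le k-1$,
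$$f_l=Y_l+Y_{l+1}-\rho_1g_01_{l=1}-\rho_kg_k1_{l=k-1},$$
and $G\succeq I$ is tridiagonal with $G_{ll}=1+\rho_l+\rho_{l+1}$ and $G_{l-1,l}=\rho_l$.

Since $k$ is even, the coefficient of $X_1X_2$ is $J+\sigma J_u$, where
$$J_u=\rho_1\rho_k(G^{-1})_{1,k-1}=\rho_1\cdots\rho_k/\det G .$$
Take $J=J_u$ and call this network $P_{\sigma,u}$. Then $A_{12}=(1+\sigma)J_u$.

For good $u$ we have $1\le\det G\le2^k$, so $(b^2/4)^k\le J_u\le2b^2$. In particular, $2J_u\ge e^{-C_0/\gamma}$. The map $W\mapsto Y$ has norm at most $\sqrt2b$, so $\|A\|\le Cb\le1/4$. There are at most $2ks'+1\le s$ links. It suffices to show that the two mixtures of $P_{\sigma,u}^{\otimes n}$ over good $u$ are within total variation $1/3$.

We simplify each mixture in four steps.

1. Undo the reweighting. This costs $C_kn/s$ in total variation.
2. Replace $J_u$ by its value at $\rho_1=\dots=\rho_k=b^2$. As $J_u$ is Lipschitz in $\rho$ on the good set and $\mathbb E(\rho_l-b^2)^2\le C_k/s$, Pinsker's inequality bounds the cost by $C_k\sqrt{n/s}$.
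3. Drop the conditioning on good $u$. This costs $o(1)$.
4. Clip each $\tanh(\beta\xi_l)$ to $[-\zeta,\zeta]$, where $\zeta=4\beta\sqrt{\log m}$. This costs $o(1)$, since $n\le m$.

For small $c_\gamma$ and large $s$, the total cost is below $1/10$. We now show that, for uniform $\sigma$, the simplified data carry $o(1)$ information about $\sigma$. By Pinsker's inequality, this completes the proof.

### D.2 Comparison with an erasure channel

We use information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020), with the $\chi^2$ comparison of Makur and Polyanskiy (2018).

Let $\mu_l^{(t)}$ be the clipped value of $\tanh(\beta\xi_l)$ in sample $t$, and put $\mu_{l,T}=\prod_{t\in T}\mu_l^{(t)}$. Given all the $g_l^{(t)}$, the columns $(W_{lr}^{(t)})_{t\le n}$ are independent. With respect to the uniform law, each has density
$$1+\pi\sum_T\mu_{l,T}\prod_{t\in T}w_t\ \ge\ 1-\pi\ \ge\ \tfrac12,$$
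where $T$ runs over the nonempty even subsets of $\{1,\dots,n\}$. Call this channel $\mathsf K$.

Define a second channel $\mathsf K'$. It selects each such $T$ with probability $2\pi^2\zeta^{2|T|}$, and the empty set otherwise. It outputs $T$ and, if $T\ne\emptyset$, a random sign with mean $\mu_{l,T}/\zeta^{|T|}$.

For small $c_\gamma$ we have $x:=n\zeta^2\le\frac\gamma4\log m$. Hence
$$\kappa:=\sum_T|T|^2\,2\pi^2\zeta^{2|T|}\le4\pi^2x^2e^x\le C\Big(\frac{n\log m}N\Big)^2m^{\gamma/4}=o(1).\tag{15}$$
In particular the selection probabilities sum to less than one, so $\mathsf K'$ is well defined.

For any two input laws $\nu,\nu'$, Parseval's identity gives
$$\chi^2(\nu\mathsf K\,\|\,\nu'\mathsf K)\le2\pi^2\sum_T(\mathbb E_\nu\mu_{l,T}-\mathbb E_{\nu'}\mu_{l,T})^2\le\chi^2(\nu\mathsf K'\,\|\,\nu'\mathsf K').$$
The same comparison holds for Kullback–Leibler divergence, because
$$\mathrm{KL}(P\|P')=\int_0^1\chi^2\big(P\,\|\,(1-t)P+tP'\big)\frac{dt}t .$$
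Apply it to one column, conditionally on all other observations. By the chain rule, replacing that column's channel by $\mathsf K'$ cannot decrease the information about $\sigma$. Replace the columns one at a time.

### D.3 Percolation

The selected sets $T_{lr}$ are independent of each other and of $(\sigma,X_1,X_2,g)$. Join two columns if their layers differ by at most one and their sets intersect. Column $(l,r)$ depends only on the variables $g_{l-1}^{(t)},g_l^{(t)}$ with $t\in T_{lr}$, so columns that share a variable are joined.

Suppose no path joins layer $1$ to layer $k$. Let $\mathcal C$ consist of the columns in layer $k$ and those connected to them. Negate $\sigma$, and negate every Gaussian variable used by a column of $\mathcal C$. This preserves $X_1$, $X_2$ and the law of the Gaussians.

No column of $\mathcal C$ lies in layer $1$, so each has all its variables negated. Its $\mu_{l,T}$ is unchanged, since $|T|$ is even. Every other column has none of its variables negated. Given such sets, the data are therefore independent of $\sigma$. The information is at most $\log2$ times the probability of a path.

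A path contains $j\ge k$ distinct columns, and there are at most $(3N)^j$ candidate sequences. Given their sizes, the sets are independent and uniform. So the probability that all consecutive sets in one sequence intersect is at most
$$\mathbb E\prod_{i<j}|T_i\cap T_{i+1}|=n^{1-j}\,\mathbb E\prod_{i<j}|T_i||T_{i+1}|\le n^{1-j}\kappa^j .$$
By (15) and $n\le m^{1-\gamma}$, we have $3N\kappa/n\le m^{-\gamma/2}$ for large $m$. Since $k\ge4/\gamma$, the probability of a path is at most
$$n\sum_{j\ge k}m^{-\gamma j/2}\le2/m=o(1).\qquad∎$$
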